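# Preemptive Online Partitioning of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konrad and Tonoyan showed that a sequence arriving online can be split into $p$ contiguous parts with a constant competitive ratio, provided that separators may be removed after insertion. We determine the power of this form of preemption on trees. A vertex-weighted tree arrives in document order, like an XML file. At most $p-1$ edges carry a separator at any time, and the edge above a vertex can receive one only at the closing tag of that vertex. The goal is to minimize the weight of the heaviest part.

We prove that the optimal competitive ratio is $(1+o(1))\log_2\log_2 p$, with or without randomization. For every $\varepsilon>0$ we give a deterministic algorithm with ratio $(1+\varepsilon)\log_2\log_2 p+O_\varepsilon(1)$. Every randomized algorithm has ratio at least $\log_2\log_2 p-6$, even on unit weights.

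If different subtrees may be interleaved in the stream, the optimal ratio rises to $\Theta(\log p/\log\log p)$. If instead the edge above a vertex stays available until its parent closes, ratio $4$ is achievable in either order.

## 1 Introduction

An online algorithm that partitions data must choose boundaries before it knows how much data will follow. Konrad and Tonoyan [10] proposed preemption as a way out: a separator can be placed only at the current position, but it can be withdrawn later. They asked whether this makes online data partitioning possible, and took integer sequences as a test case. There, preemption lowers the competitive ratio from $\Omega(p)$ to at most $2$.

One application behind that problem is the partitioning of XML documents [9], which are trees. Two questions arise:

1. Does preemption still give a constant competitive ratio on trees?
2. If not, what is the optimal ratio, and which feature of the input is responsible for it?

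We answer both. A constant ratio is impossible, but the loss is only doubly logarithmic, and we determine its leading constant.

**Partitioning Online Trees.** The task is to delete at most $p-1$ edges of a vertex-weighted rooted tree so that the heaviest component is as light as possible. The tree arrives as a stream of opening and closing tags. At a closing tag, the algorithm may put a separator on the edge above the vertex that closes. It may remove separators at any time. In *document order*, the tags follow a depth-first traversal. In *interleaved order*, several subtrees may be in progress at once.

The sequence problem of [10] is the case of a path. The opening tags reveal the length of the path, but vertices of weight zero at its top hide the length of the sequence.

**Our Results.** Logarithms are to base $2$. In document order, every randomized algorithm has ratio at least $\log\log p-6$ (**Theorem 1**). Our main result is a deterministic algorithm with ratio $(1+\varepsilon)\log\log p+O_\varepsilon(1)$ (**Theorem 3**). It handles arbitrary trees and nonnegative integer weights, uses no extra separators, and knows only $p$ in advance.

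Two further results locate the source of this bound. The first concerns the need to decide about a vertex before its siblings are known. If that decision can wait until the parent closes, ratio $4$ is possible. Without waiting, ratio $\Delta+4$ is possible when every vertex has at most $\Delta$ children (**Theorem 2**). The second concerns the nesting of tags. Without it, the optimal ratio is $\Theta(\log p/\log\log p)$ (**Theorems 4 and 5**).

| Setting | Lower bound (randomized) | Upper bound (deterministic) |
|---|---|---|
| Document order | $\log\log p-6$ | $(1+\varepsilon)\log\log p+O_\varepsilon(1)$ |
| Interleaved order | $\Omega(\log p/\log\log p)$ | $O(\log p/\log\log p)$ |
| Either order, deciding when the parent closes | – | $4$ |

Our algorithms may remember the input read so far. The additive constant in Theorem 3 is large, and we have not optimized it.

**Techniques.** Suppose that the optimum is $B$. A vertex can absorb children of total weight $B$, so an optimal solution cuts off its heaviest children and absorbs the others. If still lighter children arrive later, those that were to be absorbed must be cut off as well. An online algorithm can follow this change only if it has kept spare separators above them.

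For the lower bound, we stack so many open vertices that spare separators cannot be kept for all of them, and then return to a random one. That vertex has lost almost $B$. The construction is repeated recursively. If one level costs the optimum $C$ cuts, the next costs about $\sqrt{pC}$. This permits $\log\log p$ levels.

The algorithm enforces the same recurrence. It counts the cuts that each open vertex has already forced on the optimum, and lays these counts out along the stack. It then distributes the spare separators by a concave function of the distance from the current vertex. A vertex that has forced $c$ cuts can lose weight $B$ only if its count rises to about $\sqrt{pc}$. Once the count is a constant fraction of the available budget, a second argument shows that further lost children are very light. Running several guesses of $B$ at once avoids the constant factor that doubling would cost.

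**Further Related Work.** Offline tree partitioning is classical [4, 7, 11]. Konrad [9] gave a two-pass $(1+\varepsilon)$-approximation for trees in document order, in a model that restricts memory rather than the timing of decisions. Preemptive partitioning of a continuous line is the online checkpointing problem, whose deterministic ratio tends to $\ln 4$ [3, 5]. Online graph partitioning with paid migration [8] is a different model. We know of no earlier competitive bounds for trees in the model of [10].

Some of our tools are familiar. Grouping a tree into path-like clusters, as in Section 4, is in the spirit of Frederickson [6]. Section 6 adapts the exponential potential of Aspnes et al. [1] and the shrinking-set adversary of Azar, Naor and Rom [2].

**Outline.** Section 2 defines the model and a lower bound on the number of cuts. Section 3 proves Theorem 1. Section 4 handles subtrees that have been read completely. Sections 5 and 6 treat document order and interleaved order.

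## 2 Preliminaries

**Partitioning Trees.** Throughout, $p\ge2$ and $k=p-1$.

**Definition 1 (Tree partitioning).** Let $T$ be a rooted tree with nonnegative integer vertex weights $w$, not all zero. A solution is a set of at most $k$ edges, called *separators* or *cuts*. Its *bottleneck* is the largest weight of a component left by their removal. The least bottleneck is denoted $\mathrm{OPT}$.

We write $T_v$ for the subtree rooted at $v$ and $W(v)$ for its weight. Let $\mathrm{cut}(v,B)$ be the least number of edges of $T_v$ whose removal leaves components of weight at most $B$. It is $\infty$ if this is impossible.

**Online Model.** Each vertex has an opening tag, which names its parent, and a later closing tag, which reveals its weight. Both tags lie between the tags of the parent. A vertex is *open* between its tags and *closed* afterwards. Any such stream is in *interleaved order*. It is in *document order* if the open vertices always form a path from the root.

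After each tag, the algorithm may remove separators. After the closing tag of $v$, it may also insert one on the edge above $v$. The changes of one step are simultaneous and must leave at most $k$ separators. "Time $t$" refers to the input up to and including the $t$-th tag.

We give the root a dummy parent that is always open. A separator above the root counts toward the budget of our algorithms and is discarded at the end.

**Competitive Ratio.** The ratio of an algorithm is the supremum, over all streams, of its expected final bottleneck divided by $\mathrm{OPT}$. Streams are fixed independently of the algorithm's random choices.

**Forced Cuts.** Order the closed children of each vertex by increasing $W$, breaking ties by closing time. Fix $B>0$.

- A closed vertex $u$ is *$B$-big* if $W(u)>B$, and *$B$-small* otherwise.
- A closed child is *$B$-light* if its subtree and those of the closed siblings preceding it weigh at most $B$ in total. Otherwise it is *$B$-heavy*.

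We omit $B$ when it is clear, and the weight of a child means the weight of its subtree. The light children of a vertex weigh at most $B$ in total. The heavy children form a suffix of the order that includes all big children. A heavy child remains heavy when further siblings close.

Let $\kappa_v(B)$ be the number of children of $v$ that are both small and heavy. At time $t$, put
$$c_v(B)=\sum_{u\text{ a heavy child of }v}\max\{1,\mathrm{cut}(u,B)\},\qquad K_t(B)=\sum_{v\text{ open}}c_v(B).$$
Thus $c_v(B)$ is $\kappa_v(B)$ plus the sum of $\mathrm{cut}(u,B)$ over the big children $u$. We call $B$ *feasible* at time $t$ if $K_t(B)\le k$. In that case no closed vertex $v$ has $w(v)>B$.

**Lemma 1.**

1. When a child $u$ of $v$ closes, $c_v(B)$ grows by at least $c_u(B)$ plus the number of light children of $v$ that turn heavy.
2. $K_t(B)$ is nondecreasing in $t$ and nonincreasing in $B$.
3. Every $B\ge\mathrm{OPT}$ is feasible at all times.

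*Proof.* We first show $\mathrm{cut}(u,B)\ge c_u(B)$ for closed $u$. A solution for $T_u$ has at least $\mathrm{cut}(u',B)$ cuts inside the subtree of each big child $u'$. The small children with no cut in or above their subtrees weigh at most $B$ in total. They are therefore no more numerous than the light children. Hence at least $\kappa_u(B)$ small children have such a cut, and the inequality follows.

If $c_u(B)>0$, then $u$ is big, so its new term in $c_v(B)$ is at least $c_u(B)$. Each child that turns heavy adds a further $1$. This proves (1) and monotonicity in $t$. Raising $B$ shrinks the set of heavy children and increases no term, which completes (2). At the end of the stream, $K_t(B)=\mathrm{cut}(\text{root},B)$, which gives (3). ∎

## 3 A $\log\log p$ Lower Bound in Document Order

A *twig* is a path of unit-weight vertices attached below a vertex. A *layer of $q$ twigs* consists of $q$ twigs of weight $B/q$ each, all attached to the same vertex. A closed twig is *lost* if there is no separator in or above it. A lost twig stays in the component of its parent forever.

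**Theorem 1.** In document order, every randomized algorithm has competitive ratio at least $\log\log p-6$, even if all weights are $1$.

*Proof.* The claim is trivial for $p\le32$. Otherwise put
$$h=\lfloor\log k\rfloor,\qquad B=2^h,\qquad J=\lfloor\log(h/5)\rfloor .$$
For $0\le t\le J$, let $e_t=5\cdot2^{J-t}-(J-t)-5$. Then $e_0\le h$, $e_J=0$ and $e_{t-1}=2e_t+J-t+4$. For $1\le t\le J$, define the positive integers
$$m_t=2^{e_{t-1}-e_t-1},\qquad q_t=2^{h-e_t-1}.$$
They satisfy $m_tq_t=2^{h+J-t+2}>k\,2^{J-t+1}$.

We define random tag sequences $G_0,\dots,G_J$. The *tip* of such a sequence is the deepest open vertex at its end. The sequence $G_0$ opens a single vertex, called a *hub*. For $t\ge1$, the sequence $G_t$ is built as follows.

1. Repeat $m_t$ times: run an independent copy of $G_{t-1}$ below the deepest open vertex, then attach a layer of $q_t$ twigs to its tip.
2. Select one of these $m_t$ tips uniformly at random, and close all its open proper descendants.

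The selected vertex is the tip of $G_t$. The input is $G_J$, followed by the missing closing tags.

*The optimum.* Cut above every hub. Whenever a tip is selected, also cut above every twig of its latest layer. Each hub then retains at most one layer, so the bottleneck is at most $B+1$. The number $C_t$ of cuts in $G_t$ satisfies $C_0=1$ and $C_t=m_tC_{t-1}+q_t$. By induction, $C_t\le2^{h-e_t}$. Thus $C_J\le k$ and $\mathrm{OPT}\le B+1$.

*The algorithm.* Fix its random choices. We claim that, conditioned on any history before a copy of $G_t$, the lost twigs at its tip have expected weight at least
$$B\sum_{s=1}^t\bigl(1-2^{-(J-s+1)}\bigr)$$
when the copy ends. This is trivial for $t=0$.

For $t\ge1$, consider the moment before the selection. By induction, each of the $m_t$ tips has lost the amount claimed for $t-1$ from its earlier layers, in expectation. Of the $m_tq_t$ twigs in their latest layers, all but at most $k$ are lost. The selection is uniform and independent of the past. So the selected tip has lost, in expectation, at least a further $B(1-k/(m_tq_t))$. This proves the claim.

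The expected bottleneck is therefore at least $B(J-1)$. Averaging over the algorithm's random choices, some input has ratio at least $(J-1)B/(B+1)\ge J-2$. Finally, $h\ge\frac56\log p$ gives $J-2\ge\log\log p-6$. ∎

## 4 Partitioning Closed Subtrees

All our algorithms share a procedure, UPDATE, that maintains the separators in closed subtrees. It works in either order. The calling algorithm supplies a *base* $B$ that is always feasible and never decreases. In this section, "big" and "small" refer to the base.

One decision is left to the caller. It may *drop* a small child of an open vertex, which means removing the separator above that child.

### 4.1 Algorithm

Let $v$ be closed, with children $u_1,\dots,u_d$ in order, and put
$$S_i=w(v)+W(u_1)+\dots+W(u_i).$$
If $v$ is big, its *pivot* is the first child $u_j$ with $S_j>B$. The children after the pivot are *outer*. There are two cases.

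- If the pivot is big, the edge from $v$ to it is a *link*. The *body* of $v$ consists of $v$ and the subtrees of $u_1,\dots,u_{j-1}$. It weighs at most $B$.
- If the pivot is small, $v$ is a *terminal*. Its body consists of $v$ and the subtrees of $u_1,\dots,u_j$, and has weight in $(B,2B]$. We write $f_v$ for the number of its small outer children.

The links divide the big vertices into downward paths, called *chains*. Each chain ends in a terminal. Separators on links divide a chain into *segments*. The *load* of a segment is the total weight of the bodies of its vertices, excluding the lowest one.

We maintain four invariants.

- **(I1)** There is a separator above the top vertex of every chain.
- **(I2)** Every segment has load at most $2B$. Removing any separator on a link would create a load above $2B$.
- **(I3)** Every terminal $v$ has separators above at most $f_v$ of its small children.
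- **(I4)** No other edge between two closed vertices carries a separator.

After a closing tag, UPDATE performs the following steps with the current base.

1. Insert a separator above the vertex that closed.
2. Remove the separators forbidden by (I4).
3. At each terminal, remove separators above small children, first in the order first, until (I3) holds.
4. Remove separators on links, one at a time, as long as this keeps all loads at most $2B$.

### 4.2 Analysis

For a terminal $v$, let $g_v\le f_v$ be the number of its small children that have a separator. For any vertex $v$, let $D_v$ be the total weight of its children that have no separator when UPDATE starts to process its closing tag. These are the children dropped while $v$ was open.

**Lemma 2.** UPDATE maintains (I1)–(I4). Moreover:

1. If $u$ is a big child of an open vertex, the number of separators in and above $T_u$ is at most $\mathrm{cut}(u,B)-\sum_v(f_v-g_v)$, where the sum is over the terminals in $T_u$.
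2. The final bottleneck is at most $4B+\max_vD_v$, where $B$ is the final base.

*Proof.* Suppose the invariants held at the previous step, with base $B'\le B$. Raising the base creates no big vertices and moves pivots only later in the order. So every chain top, except possibly the vertex just closed, was a chain top before. This gives (I1).

Consider a link without a separator before step 4. Its lower end was big but not a chain top. Hence the edge was already a link, and the body of its upper end is unchanged. Every segment is therefore a subpath of an old segment or consists of the newly closed vertex alone. Its load is at most $2B'$. Steps 2–4 now establish the remaining invariants.

(1) Consider a chain with $n$ segments and terminal $v$. It accounts for $n+g_v$ separators. Let $E$ consist of its links and of the edges in and above the subtrees of the small children of its vertices. These sets are disjoint for different chains. It suffices to show that every solution with bottleneck at most $B$ has at least $n+f_v$ cuts in $E$.

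Let $X$ be the total weight of the bodies of the chain other than that of $v$, and let $u_j$ be the pivot of $v$. Pairing consecutive segments and using (I2) gives $X\ge2B\lfloor n/2\rfloor$. Thus $X+S_j>nB$.

Suppose the solution has $e$ cuts in $E$, and that $b$ of the $j+f_v$ small children of $v$ have a cut in or above their subtrees. The other small children lie in the component of $v$. So $S_{j+f_v-b}\le B$, which forces $b>f_v$. Those other children, together with $v$ and the remaining bodies of the chain, form a connected set of weight at least
$$X+S_{j+f_v-b}\ \ge\ X+S_j-(b-f_v)B\ >\ (n+f_v-b)B .$$
This set contains at most $e-b$ cuts, so it weighs at most $(e-b+1)B$. Hence $e\ge n+f_v$.

(2) A final component is either a small subtree, or a segment together with the subtrees of its small children that have no separator. The vertices of the segment other than the lowest contribute at most $2B$. If the lowest vertex $v$ is not a terminal, it contributes at most $B$.

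Suppose that $v$ is a terminal, and that UPDATE removed the separator above its child $u_i$ at some base $B'\le B$. At that time, either $v$ was small or $u_i$ did not come after the pivot. For step 3, this holds because at least $f_v$ small children followed $u_i$. In both cases $S_{i-1}\le B'\le B$, so $u_i$ belongs to the final body of $v$. Thus $v$ contributes at most $2B+D_v$. ∎

The remaining task is to keep $D_v$ small. In two cases this is immediate.

**Theorem 2.** In either order, the following ratios are achieved deterministically:

1. $\Delta+4$, on trees in which every vertex has at most $\Delta$ children;
2. $4$, on all trees, if the closing tag of a vertex also permits inserting separators above its children.

*Proof.* Take the least feasible positive integer as the base, so that $B\le\mathrm{OPT}$. Drop every small child of every open vertex. By Lemma 2(1), at most $K_t(B)\le k$ separators are in place.

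In the first case, $D_v\le\Delta B$. In the second, restore the separators above all children of $v$ just before UPDATE processes its closing tag, so that $D_v=0$. Now apply Lemma 2(2). ∎

## 5 Partitioning in Document Order

### 5.1 Algorithm

Fix an integer $M\ge2$, and put
$$N=M^2+1,\qquad\gamma=M^{1/M^2},\qquad\eta=2^{-M^2N}.$$
Let $i\ge0$ be the least integer for which $\gamma^i$ is currently feasible. The *guesses* are the $N$ values $\gamma^i,\dots,\gamma^{i+N-1}$. The base is the largest guess, $B=M\gamma^i$. By Lemma 1, all guesses are feasible and $i$ never decreases.

Spare separators are distributed using the increasing concave function
$$F(s)=\begin{cases}\tfrac12s^{\eta}&0\le s\le1,\\[2pt] 1-\tfrac12s^{-\eta}&s\ge1.\end{cases}$$
Consider a guess $\beta$ and an open vertex $v$. Let $r=p-K_t(\beta)\ge1$. Let $y$ be the sum of $c_u(\beta)$ over the open proper descendants $u$ of $v$, and let $x=y+c_v(\beta)$. Define
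$$\sigma_v(\beta)=r\bigl(F(x/r)-F(y/r)\bigr),\qquad a_v=\Bigl\lfloor\frac1N\sum_{\beta\text{ a guess}}\sigma_v(\beta)\Bigr\rfloor .$$

> **Algorithm 1.** After each tag:
>
> 1. Recompute the guesses and the base $B$.
> 2. If the tag is a closing tag, run UPDATE.
> 3. For each open vertex $v$: while more than $\kappa_v(B)+a_v$ of its $B$-small children have a separator, drop the first of these in the order.

### 5.2 Analysis

We first check the budget and record what a drop implies.

**Lemma 3.** Algorithm 1 keeps at most $k$ separators. When it drops a child $u$ of $v$, at least $a_v$ closed children follow $u$ in the order, $u$ is $B$-light, and $W(u)\le B/(a_v+1)$.

*Proof.* The open vertices form a path, so $\sum_v\sigma_v(\beta)$ telescopes. Since $F(0)=0$ and $F<1$, the sum is less than $p-K_t(\beta)\le p-K_t(B)$. Hence $\sum_va_v\le k-K_t(B)$. By Lemma 2(1), at most $K_t(B)+\sum_va_v\le k$ separators remain.

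A dropped child is followed by at least $\kappa_v(B)+a_v$ small children. Only the last $\kappa_v(B)$ small children are heavy. So $u$ is the first of at least $a_v+1$ light children, which weigh at most $B$ together. ∎

Now fix a vertex $v$ and a power $\beta$ of $\gamma$. We bound the weight dropped at $v$ during the time interval in which $v$ is open and $\beta$ is a guess. Write $c=c_v(\beta)$, and let $x,y,r$ be as above.

The number
$$z=r+x$$
equals $p$ minus the sum of $c_u(\beta)$ over the proper ancestors $u$ of $v$. No child of such an ancestor closes while $v$ is open. Therefore $z$ is constant, and $1\le z\le p$. By Lemma 1(1), both $c$ and $x$ are nondecreasing.

By concavity of $F$, for every real $\tilde c$ with $0<\tilde c\le c$,
$$a_v+1>\frac{\sigma_v(\beta)}N\ge\frac{\tilde c}{N}\,F'\Bigl(\frac{y+\tilde c}{r}\Bigr).\tag{1}$$

Put $A=(4N/\eta)^{1/\eta}$. A drop is *early* if $x\le z/A$ when it occurs, and *late* otherwise.

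**Phases.** Consider a sequence of drops at $v$ in which each child is $\theta$-light when dropped. We divide it into *$\theta$-phases*. A phase ends at the first time $\tau$ at which one of its children is $\theta$-heavy. One such child is chosen as its *witness*. The next phase begins with the first drop at or after $\tau$.

All children of a phase are still $\theta$-light at its last drop, so a phase has weight at most $\theta$.

Consider a phase other than the last, and let its witness be dropped at time $s$. The tag at time $\tau$ closes a child of $v$, so $y(\tau)=0$. Hence
$$c(\tau)=x(\tau)\ge x(s).\tag{2}$$

The early drops give the main term.

**Lemma 4.** The early drops have total weight at most $\bigl(2+\frac{\log\log p}{1-2\eta}\bigr)\beta$.

*Proof.* At an early drop, $r\ge z/2$, so $x/r\le2x/z\le1$. If $c\ge1$, then (1) with $\tilde c=c$ gives
$$a_v+1>\frac cN\,F'\Bigl(\frac{2x}z\Bigr)\ge\frac{\eta c}{4N}\Bigl(\frac zx\Bigr)^{1-\eta}\ge c\Bigl(\frac zx\Bigr)^{1-2\eta}.\tag{3}$$
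In particular $a_v\ge c$, which also holds when $c=0$. At most $c$ children of $v$ are $\beta$-heavy, and they form a suffix. By Lemma 3, the dropped child is therefore $\beta$-light.

Divide the early drops into $m$ $\beta$-phases, and assume $m\ge2$. For $n<m$, let $c_n$ be the value of $c$ when phase $n$ ends. Another early drop follows, so $1\le c_n\le z/2$.

Let $2\le n<m$, and let the witness of phase $n$ be dropped at time $s$. When the phase ends, the witness and all children after it are $\beta$-heavy. So $c_n\ge a_v(s)+1$. Using (3), then $c(s)\ge c_{n-1}$ and (2), we obtain
$$c_n\ge c_{n-1}\Bigl(\frac z{c_n}\Bigr)^{1-2\eta},\qquad\text{that is,}\qquad(2-2\eta)\log\frac z{c_n}\le\log\frac z{c_{n-1}} .$$
Since $\log(z/c_1)\le\log p$ and $\log(z/c_{m-1})\ge1$, it follows that $(2-2\eta)^{m-2}\le\log p$. Finally, $\log(2-2\eta)\ge1-2\eta$, and each phase weighs at most $\beta$. ∎

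For the late drops, we show that the dropped children quickly become so light that the remaining budget bounds their total weight.

**Lemma 5.** The late drops have total weight at most $\bigl(\frac1M\log\log p+O_M(1)\bigr)\beta$.

*Proof.* While $\beta$ is a guess, the base takes at most $N$ values, all in $[\beta,M\beta]$. Fix one value $B$. By Lemma 3, the late drops made at this base can be divided into $B$-phases, say $m$ of them.

For $n<m$, let phase $n$ end at time $\tau_n$, and let its witness have weight $w_n$. Put
$$R_n=z-c(\tau_n),\qquad Q_n=R_nw_n/B .$$
Here $c$ still refers to $\beta$. We have $Q_1\le p$, and $c(\tau_1)>z/A$ by (2). Every child dropped after phase $n$ is $B$-light at a time when the witness of that phase is $B$-heavy. It therefore weighs at most $w_n$.

Let $2\le n<m$, and consider the time at which the witness of phase $n$ is dropped. At that time, put $R=z-c=r+y$ and $\varphi=R/r\ge1$. Then $R\le R_{n-1}$, and $R_n\le r$ by (2). Together with $w_n\le w_{n-1}$, this gives
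$$Q_n\le Q_{n-1}/\varphi.\tag{4}$$

Next apply (1) with $\tilde c=R/A\le z/A<c$. Since $y+\tilde c\le2R$,
$$a_v+1>\frac R{AN}\,F'(2\varphi)\ge\frac r{A'\varphi^{\eta}},\qquad\text{where }A'=\frac{8AN}\eta .$$
Lemma 3 gives $w_n\le B/(a_v+1)$, so
$$Q_n\le A'\varphi^\eta.\tag{5}$$

Combining (4) and (5) yields $Q_n^{1+\eta}\le A'Q_{n-1}^{\eta}$. Let $\ell_n=\log\bigl(\max\{Q_n,1\}/A'^2\bigr)$. Since $\eta\le\frac12$, we get $\ell_n\le\eta\,\ell_{n-1}$, and $\ell_1\le\log p$. Set
$$n_0=1+\Bigl\lceil\frac{\log\log p}{M^2N}\Bigr\rceil .$$
If $m>n_0$, then $\ell_{n_0}\le1$, so $Q_{n_0}\le2A'^2$.

The first $n_0$ phases weigh at most $n_0B$. The children dropped in later phases fall into three groups.

- Those already closed at time $\tau_{n_0}$ were $B$-light then. They weigh at most $B$ in total.
- Those that close later and are $\beta$-light at the last drop of phase $m$ weigh at most $\beta\le B$ in total.
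- Each remaining child adds at least $1$ to $c$ after time $\tau_{n_0}$. Since $c\le z$, there are at most $R_{n_0}$ of them. They weigh at most $R_{n_0}w_{n_0}=Q_{n_0}B$ in total.

Thus each base contributes at most $(n_0+2+2A'^2)M\beta$. Summing over at most $N$ bases proves the lemma. ∎

**Theorem 3.** For every $\varepsilon>0$, there is a deterministic algorithm for trees in document order with competitive ratio at most $(1+\varepsilon)\log\log p+O_\varepsilon(1)$ for all $p\ge2$.

*Proof.* By Lemmas 4 and 5, the weight dropped at a vertex while $\beta$ is a guess is at most $\Lambda\beta$, where
$$\Lambda=(1+2/M)\log\log p+O_M(1).$$

Let $j$ be the final value of $i$. Lemma 1(3) and $\mathrm{OPT}\ge1$ give $\gamma^j\le\gamma\,\mathrm{OPT}$. At every time, one of $\gamma^j,\gamma^{j-N},\gamma^{j-2N},\dots$ is a guess. Since $\gamma^N\ge M$, every vertex $v$ satisfies
$$D_v\le\frac{\Lambda\gamma^j}{1-1/M}.$$
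By Lemma 2(2), the final bottleneck is at most
$$\Bigl(4M+\frac\Lambda{1-1/M}\Bigr)\gamma\,\mathrm{OPT}.$$
As $\gamma\to1$ for $M\to\infty$, it remains to choose $M$ large enough in terms of $\varepsilon$. ∎

Theorems 1 and 3 together give the following.

**Corollary 1.** In document order, the optimal deterministic and randomized competitive ratios are both $(1+o(1))\log\log p$ as $p\to\infty$.

## 6 Partitioning in Interleaved Order

In document order, the adversary must close all open descendants of a vertex before returning to it. We now show that without this restriction the optimal ratio is almost exponentially larger.

### 6.1 Algorithm

The base $B$ is the least feasible value among $1,2,4,\dots$. An *era* is a maximal time interval with the same base. Put $\alpha=2+(\ln p)^{1/3}$. Let $d_v$ be the weight dropped at $v$ by step 4 below during the current era.

> **Algorithm 2.** After each tag:
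>
> 1. If the tag closes $v$, drop all children of $v$ that are light for the previous base.
> 2. Recompute the base. If the tag is a closing tag, run UPDATE.
> 3. Drop all small children of every open vertex $v$ with $\kappa_v(B)=0$.
> 4. While more than $k$ separators remain, consider the light children of open vertices that have a separator. Drop such a child $u$, with parent $v$, that minimizes $W(u)\,\alpha^{d_v/B}$.

Step 4 always finds a child, since otherwise Lemma 2(1) would bound the number of separators by $K_t(B)\le k$.

**Theorem 4.** Algorithm 2 is deterministic and has competitive ratio $O(\log p/\log\log p)$ in interleaved order, as $p\to\infty$.

*Proof.* Fix an era with base $B$, and attribute each execution of step 1 to the base that it uses. Steps 1 and 3 each drop weight at most $B$ per vertex in the era. It remains to bound $d_v$.

Let $V$ be the set of vertices that are open with $\kappa_v\ge1$ at some time in the era. If $v\in V$ is closed, its pivot is no later than its first heavy child. So $v$ is a terminal with $f_v\ge\kappa_v-1$. At the end of the era, each vertex of $V$ thus either ends a chain or is open with $\kappa_v\ge1$. Lemma 2(1) gives $|V|\le K_t(B)\le k$.

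Among the children of $v$ dropped by step 4 in this era, exempt the last one in the order. Call the others *counted* if they are heavy at the end of the era. Let $H$ be the number of counted children over all vertices. Let $E_v$ be the weight of the counted children dropped at $v$ so far. Then
$$E_v\le d_v\le E_v+2B .$$

We claim that step 4 always chooses among $n>H$ candidates. Suppose that $H'$ counted children are heavy at the current time $t$. They have already been dropped, since only light children are dropped. We show that each saves one separator against $K_t(B)$.

This is clear if the parent is open. Suppose a closed parent $v$ has $b\ge1$ of them. Its exempt child has been dropped and is heavy too, and step 1 dropped all its light children. So $g_v\le\kappa_v-b-1\le f_v-b$, and Lemma 2(1) gives the saving. Therefore
$$k<K_t(B)-H'+n .$$
The other $H-H'$ counted children turn from light to heavy later in the era. By Lemma 1(1), $H-H'\le k-K_t(B)$. The claim follows.

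Now let $\Psi=\sum_{v\in V}\alpha^{E_v/B}$. By step 3, every candidate has its parent in $V$. The candidates at one vertex weigh at most $B$ in total. So the chosen child $u$, with parent $v$, satisfies
$$H\,W(u)\,\alpha^{d_v/B}\le B\sum_{v'\in V}\alpha^{d_{v'}/B}\le B\alpha^2\Psi .$$
If $u$ is counted, then $\Psi$ grows by
$$\alpha^{E_v/B}\bigl(\alpha^{W(u)/B}-1\bigr)\le\alpha^{d_v/B}\cdot\frac{\alpha W(u)}B\le\frac{\alpha^3\Psi}H .$$
This happens $H$ times, so $\Psi\le k\,e^{\alpha^3}$ throughout the era. Hence
$$\frac{d_v}B\le2+\frac{\ln k+\alpha^3}{\ln\alpha}=O\Bigl(\frac{\log p}{\log\log p}\Bigr).$$
The bases of all eras sum to at most $4\,\mathrm{OPT}$. Lemma 2(2) completes the proof. ∎

### 6.2 Lower Bound

We use twigs and layers as in Section 3.

**Theorem 5.** In interleaved order, every randomized algorithm has competitive ratio $\Omega(\log p/\log\log p)$ as $p\to\infty$, even if all weights are $1$.

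*Proof.* Let $J$ be the largest integer with $(6J)^J\le k/2$, so that $J=\Theta(\log p/\log\log p)$. Put $m_t=(6J)^{J-t}$ and $q_t=\lceil2k/m_{t-1}\rceil$. Let $B$ be a common multiple of $q_1,\dots,q_J$.

Open a root and $m_0$ children, all initially *active*. In round $t=1,\dots,J$, attach a layer of $q_t$ twigs to each active vertex. Then keep a uniformly random subset of $m_t$ of these vertices active. After the last round, close all vertices.

An offline solution cuts above all $m_0$ children. It also cuts off the twigs of round $t$ at each vertex that remains active after that round. Its bottleneck is at most $B+1$, and its number of cuts is
$$m_0+\sum_{t=1}^Jm_tq_t\le\frac k2+J\cdot\frac{3k}{6J}=k .$$

Round $t$ attaches at least $2k$ twigs, so at least half of them are lost before the subset is chosen. Given the history up to that point, the vertex that is active at the very end is uniform among the currently active ones. It therefore loses expected weight at least $B/2$ in each round. Some input thus has ratio at least $JB/(2(B+1))\ge J/4$. ∎
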